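# Beating the Hinge Loss in Wasserstein Robust Hypothesis Testing Is as Hard as Approximating Balanced Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Xie, Xie and Xu test between two Wasserstein balls by replacing the 0-1 loss with a convex surrogate. Their best surrogate, the hinge loss, gives up a factor of two. We show that any polynomial-time algorithm that gives up less would approximate balanced graph cuts of constant conductance within a fixed factor. This holds for Euclidean data whose dimension is logarithmic in the sample size, and for the other $\ell_p$ norms. More generally, suppose that some non-randomized test has worst-case errors $(\alpha_1,\alpha_2)$. Errors $(\beta_1,\beta_2)$ can be attained efficiently if $\alpha_1/\beta_1+\alpha_2/\beta_2<1$, and attaining them is as hard as the cut problem if this sum exceeds one. The reduction is unconditional. The required hardness of cuts follows from the Small-Set Expansion Hypothesis, and also from NP-hardness of approximating sparsest cut on balanced instances of bounded total capacity. The Euclidean case rests on a polynomial-size lifting of bounded-degree graphs to Hamming space, built from secret sharing.

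## 1 Introduction

A robust test must keep both error probabilities small for every distribution in two given uncertainty sets. Gao, Xie, Xie and Xu [9] take these sets to be Wasserstein balls around two empirical distributions, and seek the non-randomized test that minimizes the larger of the two worst-case errors.

This problem is not convex, and [9] replaces it by a convex approximation. The proof of their Theorem 1 turns a test of risk $\epsilon$ into a detector whose surrogate loss is at most $\psi(\epsilon)$ under each hypothesis. The hinge loss gives the smallest value, $\psi(\epsilon)=2\epsilon$. A gap in one relaxation says nothing about other algorithms, so it is natural to ask whether a stronger relaxation, or the geometry of the data, can do better.

In this paper we show that neither can, unless a basic graph partitioning problem has a constant-factor approximation. The lower bound has three features:

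- It is *sharp*. It matches the hinge guarantee at every risk level $\epsilon\in(0,1/2)$, and along the whole trade-off between the two errors.
- It starts from a *weak gap*. We only need cuts to be hard to approximate within large constant factors. No assumption is made about the expansion of very small sets.
- It is *Euclidean*. The hard samples are $0/1$ vectors whose dimension is logarithmic in the sample size.

There are two difficulties. (i) A test can separate nearby sample points with a thin margin, at a price proportional to the radius divided by the margin. A hard instance must therefore force a loss in margin by an arbitrarily large factor, as well as a loss in the number of correctly classified points. (ii) The instances that achieve this are graph metrics, and graph metrics do not in general embed in Euclidean space with bounded distortion.

Section 3 states the approximation threshold (Theorem 1). Section 4 resolves (i) by converting a cut gap into a gap in concentration of measure (Theorem 2). It resolves (ii) by replacing each vertex with a concentrated cloud of points in Hamming space (Theorem 3). All proofs are in Appendix A.

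## 2 Problem Set-up and Related Work

Let $\Omega=\mathbb R^d$ carry the $\ell_p$ norm, where $p\in[1,\infty]$ is fixed and is rational or infinite. An instance consists of empirical distributions $Q_1,Q_2$ on $n_1$ and $n_2$ rational points, and rational radii $\theta_1,\theta_2>0$. With $\mathcal W$ the Wasserstein metric of order 1, put
$$\mathcal P_k=\{P:\mathcal W(P,Q_k)\le\theta_k\},\qquad k=1,2.$$
A *test* is a measurable map $T:\Omega\to\{1,2\}$. Its worst-case errors are
$$e_k(T)=\sup_{P\in\mathcal P_k}P\{T\ne k\},$$
and its *risk* is the larger of the two. Problem (1) of [9] is
$$\inf_T\ \max\{e_1(T),e_2(T)\}.\tag{1}$$

For rational constants $0<\alpha_k\le\beta_k<1$, the promise problem $\mathrm{Test}(\alpha;\beta)$ asks to distinguish two cases:

- **Yes:** some test has $e_1\le\alpha_1$ and $e_2\le\alpha_2$.
- **No:** no test has $e_1\le\beta_1$ and $e_2\le\beta_2$.

Our source of hardness is a cut problem. A *weighted graph* is a symmetric rational probability distribution on $V\times V$, with loops allowed. Let $(a,b)$ be drawn from it, and let $\mu$ be the law of $a$. For $S\subset V$ write
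$$\operatorname{cut}(S)=\Pr[\mathbf 1_S(a)\ne\mathbf 1_S(b)],\qquad \operatorname{var}(S)=\mu(S)(1-\mu(S)).$$
For rational constants $C\ge2$, $0<v\le1/4$ and $0<\delta\le v/C$, the problem $\mathrm{Cut}(C,v,\delta)$ asks to distinguish:

- **Yes:** some $S$ has $\operatorname{var}(S)\ge v$ and $\operatorname{cut}(S)\le\delta$.
- **No:** every $S$ satisfies
$$\operatorname{var}(S)\le\frac vC\Big(1+\frac{\operatorname{cut}(S)}\delta\Big).\tag{2}$$

Thus $C$ plays the role of an approximation factor for the ratio $\operatorname{cut}/\operatorname{var}$. Sets with $\operatorname{var}(S)\le v/C$ are unconstrained.

**Hypothesis 1** (Cut gap)**.** For every $C$ there are constants $v,\delta$ for which $\mathrm{Cut}(C,v,\delta)$ is NP-hard.

### 2.1 Related Work

Near-optimality of convex detectors goes back to Goldenshluger, Juditsky and Nemirovski [10]. Xie, Gao and Xie [21] solve the Wasserstein problem exactly when tests may randomize and the two errors are added. Wang, Gao and Xie [20] return to objective (1), for Sinkhorn balls, and give a mixed-integer formulation and a tighter convex approximation. Our lower bound concerns the non-randomized tests and the objective of [9], so it is consistent with [21]. We know of no published inapproximability result for (1).

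Classification with a margin in a metric space is related to bipartite vertex cover [11]. The closest known hardness result is therefore Manurangsi's theorem on balanced bicliques [15], which assumes the Small-Set Expansion Hypothesis of Raghavendra and Steurer [18]. Viewed as a metric statement, it separates distance 1 from distance 3, whereas a factor of two in (1) calls for an unbounded ratio. Louis, Raghavendra and Vempala [13] prove hardness of vertex expansion under the same hypothesis. Farhadi, Louis, Singh and Tetali [8] show that computing the largest variance of a Lipschitz function exactly is NP-hard.

Several of our ideas have precedents. Concentration of measure is a known obstacle to robust classification [14]. Concentration in product spaces is tied to one-coordinate inequalities in [1, 5], and expander replacement is due to [17]. Quotients of the cube and embeddings into Wasserstein spaces are studied in [12, 2]. Homology covers [3] lift graphs to spaces that embed well in Hilbert space, at exponential size. Our polynomial-size lifting uses additive secret sharing for general access structures, as in Benaloh and Leichter [4].

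## 3 Approximation Threshold

**Theorem 1** (Approximation threshold)**.**

*(i) If $\alpha_1/\beta_1+\alpha_2/\beta_2<1$, then $\mathrm{Test}(\alpha;\beta)$ is solvable in polynomial time. On Yes instances the algorithm returns a test with errors at most $(\beta_1,\beta_2)$.*

*(ii) If $\alpha_1/\beta_1+\alpha_2/\beta_2>1$, there is a constant $C$ such that, for all $v$ and $\delta$, $\mathrm{Cut}(C,v,\delta)$ reduces to $\mathrm{Test}(\alpha;\beta)$ in deterministic polynomial time. The instances produced have $\theta_1=\theta_2$ and $d=O(\log(n_1+n_2))$. The cut problem also reduces to finding, on Yes instances, the values at the sample points of a test with errors at most $(\beta_1,\beta_2)$.*

Part (i) is included for comparison. It is the hinge relaxation of [9, 21] with the two errors kept separate, followed by Markov's inequality. Part (ii) is our main result. For the Euclidean norm, its proof shows that a $(2-\eta)$-approximation for (1) solves $\mathrm{Cut}(C,v,\delta)$ with $C=O(\eta^{-8})$, however small the constants $v$ and $\delta$ are.

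Taking $\alpha_1=\alpha_2=\epsilon$ shows that $\psi(\epsilon)=2\epsilon$ cannot be improved.

**Corollary 1** (Optimality of the hinge guarantee)**.** *Assume Hypothesis 1 and $\mathrm P\ne\mathrm{NP}$. Let $0<\epsilon<1/2$ and $\beta<2\epsilon$. No polynomial-time algorithm finds a test of risk at most $\beta$ whenever a test of risk at most $\epsilon$ exists.*

The next proposition gives two sufficient conditions for the hypothesis.

**Proposition 1.** *Hypothesis 1 follows from either of the following statements.*

*(a) The Small-Set Expansion Hypothesis.*

*(b) There is $\kappa>0$ such that for every $C'$ there is a constant $B$ for which the following problem is NP-hard. The input is a probability vector $\pi$ on a vertex set and edge capacities of total at most $B$. In the Yes case some $S$ has $\pi(S)(1-\pi(S))\ge\kappa$ and cut capacity at most $1$. In the No case every $S$ has cut capacity at least $C'\pi(S)(1-\pi(S))$.*

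**Remark 1.** A recent preprint of OpenAI [16] announces that uniform sparsest cut is NP-hard to approximate within every constant. Its reduction passes through weighted instances with a Yes case and a No case of the kind in (b); see [6, Section 3.7]. It also states that all numerical constants of the construction are fixed independently of the input formula [16, Section 1.3], which should supply the bound $B$. Granting this, (b) holds and Corollary 1 needs only $\mathrm P\ne\mathrm{NP}$. The bound on total capacity is not part of the main theorem of [16], and we have verified neither that bound nor the preprint's proof. None of our proofs uses [16].

**Remark 2.** The proof of Theorem 1(ii) has room to spare. In the Yes case, the test can be made valid for any fixed multiple of the radii. In the No case, the adversary moves no point farther than $\theta_k$. Hence the lower bound holds for Wasserstein balls of every order, and it persists if the algorithm may shrink the radii by a constant factor. The same slack allows the sample points to be perturbed so that they are distinct.

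## 4 Hard Instances

The hard instances have $Q_1$ and $Q_2$ essentially equal. A randomized test could then toss a coin. A non-randomized test has to take its coin from the observation, by splitting the sample into two distant parts. We show that it is hard to tell whether such a split exists.

**Definition 1.** Give a finite metric space its uniform probability measure. The distance between two sets is the least distance between their points.

- The space is *$(r,\tau)$-concentrated* if any two sets of measure at least $\tau$ are at distance at most $r$.
- The space is *$(L,\tau)$-separable* if, for every $t\in(0,1)$, there are sets of measures at least $t-\tau$ and $1-t-\tau$ at distance at least $L$.

Graphs carry their shortest-path distance.

**Theorem 2** (From cuts to concentration)**.** *For every integer $M\ge1$ and $\tau\in(0,1)$ there is $C=O(M^2\tau^{-4})$ with the following property. For all $v,\delta$, a polynomial-time algorithm maps instances of $\mathrm{Cut}(C,v,\delta)$ to graphs whose maximum degree is bounded in terms of $M,\tau,v,\delta$. Yes instances give $(M,\tau)$-separable graphs, and No instances give $(1,\tau)$-concentrated graphs.*

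**Intuition on the reduction.** Place $R$ independent particles on the edges of the input graph, where $R$ is a large constant. One particle may jump at cost 1. All particles may slide a distance $s$ together, each in its own direction, at cost $\delta Rs$.

If $S$ is a sparse cut, only about $\delta R$ particles are near its edges. The number of particles in $S$ then changes by at most a constant times the cost paid, while its standard deviation is at least of order $\sqrt{vR}$. If there is no sparse cut, slides bound the $\ell_1$ norm of the gradient of every Lipschitz function, and jumps bound the effect of each particle. Together they force its standard deviation down to $O(\sqrt{vR/C})$.

The next theorem moves the construction into Hamming space.

**Theorem 3** (Lifting to Hamming space)**.** *Fix integers $\Delta,M\ge1$ and $\tau\in(0,1)$. There are integers $h,m$ and a polynomial-time algorithm with the following property. Given a graph $H$ of maximum degree at most $\Delta$, it outputs an alphabet $\Sigma$ and disjoint sets $Z_u\subset\Sigma^{hm}$ of equal size, one for each vertex $u$, such that in Hamming distance:*

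*(a) $\operatorname{dist}(Z_u,Z_w)\ge m\min\{d_H(u,w),M\}$;*

*(b) if $d_H(u,w)\le1$, then subsets of $Z_u$ and $Z_w$ of relative size at least $\tau$ are at distance at most $2m$.*

**Intuition on the lifting.** Color the edges so that nearby edges get different colors, and assign one party to each color. For every small set $J$ of colors, the parties outside $J$ share a secret: the component of $u$ in the subgraph colored by $J$.

Crossing an edge of color $j$ changes only secrets in which party $j$ holds a share, so that party can absorb the whole change. Conversely, if only the parties in $J$ alter their shares, the component of $u$ in the subgraph colored by $J$ is unchanged, and that component is small. Independent repetitions make each cloud $Z_u$ concentrated.

**Corollary 2.** *For every $p$, $K\ge1$ and $\tau\in(0,1)$ there is $C$ such that, for all $v,\delta$, $\mathrm{Cut}(C,v,\delta)$ reduces to the following problem. Given an integer $r\ge1$ and a finite set $Z\subset\mathbb Z^d$ with $d=O(\log|Z|)$, decide whether $Z$ is $(Kr,\tau)$-separable or $(r,\tau)$-concentrated in the $\ell_p$ norm.*

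**Complexity.** The exponents in the running times, and the constant in $d=O(\log|Z|)$, depend on the fixed parameters and are very large. The results restrict worst-case guarantees and say little about small data sets.

## 5 Conclusion

Under Hypothesis 1, the factor of two given up by the hinge loss in [9] is the exact price of polynomial time, even for Euclidean data. The efficiently attainable error pairs are bounded by the curve $\alpha_1/\beta_1+\alpha_2/\beta_2=1$. Better guarantees require a change of problem, such as randomized tests, dimension $o(\log(n_1+n_2))$, or radii that shrink by an unbounded factor. It remains open how fast that factor must grow.

## A Proofs

We use the Efron–Stein, McDiarmid and Berry–Esseen inequalities and Rademacher's theorem. We also use explicit expanders (see, for example, [7]) in the following form. There is an absolute constant $D_0$ such that, on any finite set, one can construct in polynomial time a symmetric stochastic matrix with entries in $D_0^{-1}\mathbb Z$ and second eigenvalue at most $1/2$. A stationary step $(x,x')$ of any reversible chain with this eigenvalue bound satisfies
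$$\operatorname{Var}g\le\mathbb E\,(g(x)-g(x'))^2.\tag{3}$$

*Proof of Theorem 2.*

*Step 1: bounded degree.* Round the input distribution, with total variation error at most $\delta$, to a uniformly random oriented edge of a multigraph with $O(|V|^2/\delta)$ edges. This changes each $\operatorname{cut}(S)$ and $\operatorname{var}(S)$ by at most $\delta$.

Take the half-edges as new vertices, and place an expander on the half-edges at each old vertex. Consider the walk that moves to the opposite half-edge with probability $1/2$ and otherwise takes an expander step. Its stationary step defines a new weighted graph.

In the Yes case, the half-edges at $S$ have variance at least $v-\delta\ge v/2$ and cut at most $(\delta+\delta)/2=\delta$.

In the No case, let $S'$ be a set of half-edges with cut $c'$. Let $S$ be the set of old vertices with a majority of their half-edges in $S'$. Let $\xi$ be the fraction of half-edges on which $S'$ and $S$ disagree. Applying (3) at each old vertex gives $c'\ge\xi/4$. The cut of $S$ in the rounded graph is at most $2c'+2\xi\le10c'$. By (2) and $\delta\le v/C$,
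$$\operatorname{var}(S')\le4c'+\delta+\frac vC\Big(1+\frac{10c'+\delta}\delta\Big)\le\frac{14v}C\Big(1+\frac{c'}\delta\Big).$$

We have obtained an instance of $\mathrm{Cut}(C/28,v/2,\delta)$, and we rename its parameters $C,v,\delta$. List the $2D_0$ steps out of each vertex as edges. The instance is then a uniformly random oriented edge of a multigraph $(V,E)$ in which each edge shares an endpoint with at most $D=8D_0$ edges, itself included. Choose the original constant so that now
$$C\ge(50DM/\tau^2)^2.\tag{4}$$

*Step 2: the graph.* Let $\mathbb X$ be obtained by making each edge a unit segment. Let $d_{\mathbb X}$ be its path distance and $\nu$ its normalized length measure. Place an expander $W$ on the set $E$. For an integer $R$ put
$$\Lambda=\delta R,\qquad r=\Big\lceil\frac4\tau\sqrt{vR/C}\Big\rceil.$$
Fix $R$, depending only on the constants, so large that
$$r\le\frac5\tau\sqrt{vR/C},\qquad M(r+1)<\Lambda,\qquad \frac1{D\Lambda}\le\tau.\tag{5}$$

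Divide each segment into $\lceil\Lambda\rceil$ equal cells. The vertices of $H$ are the $R$-tuples of cells, which we call boxes. Two distinct boxes are adjacent if there is a set $I$ of at most $r$ coordinates such that:

- for $i\notin I$, the midpoints of their $i$th cells are within distance $(r+1)/\Lambda$;
- for $i\in I$, the edges carrying their $i$th cells are joined by at most $2r+1$ steps, each going to a $W$-neighbor or to an edge with a common endpoint.

The graph $H$ has polynomial size, and its degree is bounded by a constant.

*Step 3: the Yes case.* Let $S$ be the promised set, and extend $\mathbf 1_S$ linearly along edges to a 1-Lipschitz function $f:\mathbb X\to[0,1]$. For a box with midpoints $x_1,\dots,x_R$, put $F=\sum_if(x_i)$.

For a uniform box the summands are independent, with mean $\mu(S)$ and variance at least $v-\delta/4\ge v/2$. Their centered third absolute moments are at most their variances. By Berry–Esseen, $F$ falls in any given closed interval of length $L$ with probability at most $(L+2)/\sqrt{vR/2}$. Take $L=5DMr$. By (4) and (5), this probability is at most
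$$\frac{7DMr}{\sqrt{vR/2}}\le\frac{50DM}{\tau\sqrt C}\le\tau.$$

Call a box *typical* if at most $2D\Lambda$ of its coordinates lie on edges sharing an endpoint with a cut edge. Such edges form at most a $D\delta$ fraction of $E$. By Chebyshev's inequality, a box is atypical with probability at most $1/(D\Lambda)\le\tau$.

Follow a path of at most $M$ steps in $H$ from a typical box. At most $Mr$ coordinates belong to one of the sets $I$ along the path. Every other coordinate moves by at most $M(r+1)/\Lambda<1$. Its value of $f$ can change only if it started on an edge sharing an endpoint with a cut edge. So $F$ changes by at most
$$Mr+2D\Lambda\cdot\frac{M(r+1)}\Lambda\le L.$$

Given $t$, choose $s$ with $\Pr[F<s]\le t\le\Pr[F\le s]$. The typical boxes with $F\le s$ have measure at least $t-\tau$. The boxes with $F>s+L$ have measure at least $1-t-\tau$. These two sets are at distance greater than $M$.

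*Step 4: a variance bound in the No case.* Define $\rho$ on $\mathbb X^R$ as the infimum of the total cost of a finite sequence of moves of two kinds:

- A *jump* costs 1. It moves one coordinate from a point of an edge to any point of a $W$-neighbor of that edge.
- A *slide* from $x$ to $y$ costs $\Lambda\max_id_{\mathbb X}(x_i,y_i)$.

We claim that every bounded function $F$ that is 1-Lipschitz for $\rho$ satisfies
$$\operatorname{Var}_{\nu^{\otimes R}}F\le14vR/C.\tag{6}$$

Fix all coordinates but one, and call the resulting function $g:\mathbb X\to\mathbb R$. It is Lipschitz along edges. Write $\|g'\|_1=\int|g'|\,d\nu$. Let $g_0$ be a $\mu$-median of $g$ on $V$, and put $\bar g=\min\{|g-g_0|,1\}$.

Draw $x\sim\nu$, and let $x'$ be a uniform point on a random $W$-neighbor of its edge. This chain has the eigenvalues of $W$ together with zero, so (3) applies. Since $|g(x)-g(x')|\le1$, we have $(g(x)-g(x'))^2\le\bar g(x)+\bar g(x')$. Comparing $x$ with a random endpoint of its edge gives
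$$\operatorname{Var}_\nu g\le2\,\mathbb E_\nu\bar g\le2\,\mathbb E_\mu\bar g+2\|g'\|_1.$$

For $s\in(0,1)$ consider the vertex sets $S_s^+=\{g>g_0+s\}$ and $S_s^-=\{g<g_0-s\}$. Each has measure at most $1/2$, so $\mu(S_s^\pm)\le2\operatorname{var}(S_s^\pm)$. Moreover,
$$\int_0^1\big(\operatorname{cut}(S_s^+)+\operatorname{cut}(S_s^-)\big)\,ds\le\mathbb E|g(a)-g(b)|\le\|g'\|_1.$$
Therefore (2) yields
$$\mathbb E_\mu\bar g=\int_0^1\big(\mu(S_s^+)+\mu(S_s^-)\big)\,ds\le\frac{2v}C\Big(2+\frac{\|g'\|_1}\delta\Big).$$
Using $\delta\le v/C$, we obtain
$$\operatorname{Var}_\nu g\le\frac{8v}C+\frac{6v}{C\delta}\|g'\|_1.$$

On each product of $R$ edges, $F$ is $\Lambda$-Lipschitz for the sup norm. By Rademacher's theorem, $\sum_i|\partial_iF|\le\Lambda=\delta R$ almost everywhere. The Efron–Stein inequality now gives
$$\operatorname{Var}F\le\frac{8vR}C+\frac{6v}{C\delta}\,\mathbb E\sum_i|\partial_iF|\le\frac{14vR}C,$$
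which is (6).

*Step 5: concentration.* Let $X,Y$ be unions of boxes, each of measure at least $\tau$. If $\rho(X,Y)\ge r$, then $F=\min\{\rho(\cdot,X),r\}$ has variance at least $\tau^2r^2\ge16vR/C$, contrary to (6). So some sequence of moves of cost less than $r$ leads from a box of $X$ to a box of $Y$.

Let $I$ be the set of coordinates that jump, so $|I|<r$. Every other coordinate travels less than $r/\Lambda$, and the corresponding midpoints are within $(r+1)/\Lambda$. A coordinate in $I$ makes fewer than $r$ jumps and slides a total distance less than 1. Points at distance less than 1 lie on edges with a common endpoint, so its first and last edges are joined by at most $2r+1$ steps. The two boxes are therefore equal or adjacent. □

*Proof of Theorem 3.*

*Step 1: sharing.* Identify the vertices of $H$ with $\mathbb Z_n$. Greedily color the edges so that every simple path with at most $M$ edges has distinct colors. A constant number $h\ge M$ of colors suffices. Let $\mathcal J$ be the family of subsets of $[h]$ of size less than $M$. For $J\in\mathcal J$, let $c_J(u)$ be the least vertex in the component of $u$ in the subgraph with colors in $J$. Then
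$$c_J(u)=c_J(w)\quad\Longrightarrow\quad d_H(u,w)\le|J|.\tag{7}$$
Indeed, a longer simple path in that subgraph would begin with $|J|+1\le M$ edges of distinct colors, all in $J$.

Put $\Sigma=\mathbb Z_n^{\mathcal J}$. Write a word $z\in\Sigma^h$ as $(z_{i,J})$, with $i\in[h]$ and $J\in\mathcal J$. Define
$$A_u=\Big\{z\in\Sigma^h:\ \sum_{i\notin J}z_{i,J}=c_J(u)\ \text{ for all }J\in\mathcal J\Big\}.$$
The equations involve disjoint nonempty sets of variables, so the sets $A_u$ are nonempty and have equal size. The equation for $J=\emptyset$ makes them disjoint.

Suppose $z\in A_u$ and $z'\in A_w$ differ exactly in the letters indexed by $J$. If $|J|<M$, then $c_J(u)=c_J(w)$, and (7) applies. Hence
$$\operatorname{dist}(A_u,A_w)\ge\min\{d_H(u,w),M\}.\tag{8}$$

Suppose next that $uw$ is an edge of color $j$. Then $c_J(u)=c_J(w)$ whenever $j\in J$. Adding $c_J(w)-c_J(u)$ to $z_{j,J}$, for every $J$, is therefore a bijection $A_u\to A_w$ that changes only the $j$th letter.

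*Step 2: repetition.* Let $m=\lceil2h^2\ln(1/\tau)\rceil$ and $Z_u=A_u^m$. These sets have polynomial size, and (8) gives (a).

Let $X,Y\subset Z_w$ have relative size at least $\tau$. The function $g=\operatorname{dist}(\cdot,X)$ changes by at most $h$ when one of the $m$ independent blocks changes. By McDiarmid's inequality, each tail of $g-\mathbb Eg$ at level $s\ge0$ has probability at most $\exp(-2s^2/(mh^2))$. Since $g=0$ on $X$ and $g\ge\operatorname{dist}(X,Y)$ on $Y$,
$$\operatorname{dist}(X,Y)\le2h\sqrt{m\ln(1/\tau)/2}\le m.$$
This proves (b) for $u=w$. If $uw$ is an edge, first apply the bijection of Step 1 in each block. It maps $Z_u$ onto $Z_w$ and moves each point by at most $m$. □

*Proof of Corollary 2.* Suppose $p<\infty$. Apply Theorems 2 and 3 with $M=\lceil8(2K)^p\rceil$ and with $\tau/2$ in place of $\tau$. Let $Z=\bigcup_uZ_u$.

In the Yes case, (a) shows that $Z$ is $(Mm,\tau)$-separable. In the No case, a subset of $Z$ of measure at least $\tau$ has relative size at least $\tau/2$ in at least a $\tau/2$ fraction of the sets $Z_u$. Concentration of $H$ and (b) then show that $Z$ is $(2m,\tau)$-concentrated.

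Encode each letter by a binary code of length $\ell=O(\log|\Sigma|)$ and minimum distance at least $\ell/4$. The greedy construction finds such a code in time polynomial in $|\Sigma|$. Hamming distance $s$ becomes an $\ell_p$ distance between $(s\ell/4)^{1/p}$ and $(s\ell)^{1/p}$. The claim follows with $r=\lceil(2m\ell)^{1/p}\rceil$ and $d=hm\ell=O(\log|Z|)$.

For $p=\infty$, apply only Theorem 2, with $M=\lceil K\rceil$. Color the $n$ vertices of $H$ with a constant number of colors so that distinct vertices within distance $2M$ get different colors. For each color, bit position and bit value, let $A$ be the set of vertices of that color whose binary name has that value in that position. Use $(M-d_H(\cdot,A))_+$ as a coordinate. This gives $O(\log n)$ coordinates, and each differs between $u$ and $w$ by at most $\min\{d_H(u,w),M\}$.

Some coordinate attains this bound. At most one vertex $u'$ with the color of $u$ lies within distance $M$ of $w$. If $u'=u$, use any $A$ containing $u$. Otherwise use a set $A$ that contains $u$ and omits $u'$, if $u'$ exists. The claim follows with $r=1$. □

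*Proof of Theorem 1(ii).* Choose a rational $t\in(0,1)$ with $1-t<\alpha_1/\beta_1$ and $t<\alpha_2/\beta_2$. Then choose rationals $w_k\in(\beta_k,1)$ and $\tau>0$ such that
$$w_1(1-t)+2\tau\le\alpha_1,\qquad w_2t+2\tau\le\alpha_2,\qquad w_k(1-\tau)>\beta_k.$$
Take $Z$ and $r$ from Corollary 2 with $K=2/\tau$, and let $U$ be uniform on $Z$. Pick points $o_1,o_2$ at distance at least $Kr$ from $Z$ and from each other. Set
$$Q_k=w_kU+(1-w_k)\delta_{o_k},\qquad\theta_1=\theta_2=r,$$
where $\delta_{o_k}$ is a point mass. These are empirical distributions of $O(|Z|)$ points, counted with repetition.

*Yes case.* Take $X,Y\subset Z$ at distance at least $Kr$, with $U(X)\ge t-\tau$ and $U(Y)\ge1-t-\tau$. Let $T=1$ exactly at the points whose distance to $X\cup\{o_1\}$ is less than $Kr/2$.

To be misclassified, mass of $Q_1$ on $X\cup\{o_1\}$ must travel at least $Kr/2$. The same holds for mass of $Q_2$ on $Y\cup\{o_2\}$. A budget of $r$ moves at most $2/K=\tau$ mass that far. Thus
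$$e_1(T)\le w_1(1-t)+2\tau\le\alpha_1,\qquad e_2(T)\le w_2t+2\tau\le\alpha_2.$$
Multiplying $K$ by a constant allows the radii to be multiplied by the same constant here, as claimed in Remark 2.

*No case.* For any test $T$, let $X_k$ be the set of $z\in Z$ such that $T=k$ at every point of $Z$ within distance $r$ of $z$. Each point of $Z\setminus X_k$ can be moved by at most $r$ to a point where $T\ne k$. So, on every instance,
$$e_k(T)\ge w_k(1-U(X_k)).\tag{9}$$
The sets $X_1$ and $X_2$ are at distance greater than $r$. If $Z$ is concentrated, some $X_k$ has measure less than $\tau$, and then $e_k(T)>\beta_k$.

Finally, $X_1$ and $X_2$ can be computed from the values of $T$ on $Z$. By (9), both have measure greater than $\tau$ if $T$ has errors at most $(\beta_1,\beta_2)$. On a No instance, no labeling of $Z$ has this property. This proves the search statement. □

*Proof of Theorem 1(i).* Let $x_i$ and $y_j$ be the two samples. Choose a rational $\gamma>1$ with $\gamma(\alpha_1/\beta_1+\alpha_2/\beta_2)\le1$, and rationals $d_{ij}$ between $\|x_i-y_j\|$ and $\gamma\|x_i-y_j\|$. Consider the following linear system in nonnegative variables:
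$$\begin{aligned}&\lambda_1\theta_1+\frac1{n_1}\sum_iu_i\le\alpha_1,\qquad\lambda_2\theta_2+\frac1{n_2}\sum_ju'_j\le\alpha_2,\\&u_i+u'_j+\lambda_kd_{ij}\ge1\quad\text{for all }i,j\text{ and }k=1,2.\end{aligned}\tag{10}$$

Suppose $T$ has errors at most $(\alpha_1,\alpha_2)$. Both decision regions are nonempty because $\alpha_k<1$. Put $s_i=\operatorname{dist}(x_i,\{T=2\})$. Moving a fraction $q_i$ of each atom into $\{T=2\}$, and using linear programming duality, gives
$$e_1(T)\ge\max\Big\{\frac1{n_1}\sum_iq_i:\ q\in[0,1]^{n_1},\ \frac1{n_1}\sum_iq_is_i\le\theta_1\Big\}=\min_{\lambda\ge0}\Big\{\lambda\theta_1+\frac1{n_1}\sum_i(1-\lambda s_i)_+\Big\}.$$
If the distances $s_i$ are not attained, the inequality follows by scaling $q$ down and taking a limit.

Let $\lambda_1$ be a minimizer and put $u_i=(1-\lambda_1s_i)_+$. Define $\lambda_2$ and $u'_j$ symmetrically. If $T(y_j)=1$, then $u'_j=1$. Otherwise $s_i\le d_{ij}$, so $u_i+\lambda_1d_{ij}\ge1$. The constraints with $k=2$ follow by symmetry. Hence (10) is feasible.

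Conversely, given a solution of (10), define
$$g_1(\omega)=\min_i\big(u_i+\gamma\lambda_1\|\omega-x_i\|\big),\qquad g_2(\omega)=\min_j\big(u'_j+\gamma\lambda_2\|\omega-y_j\|\big).$$
The triangle inequality gives $g_1+g_2\ge1$. Since $g_k$ is $\gamma\lambda_k$-Lipschitz, $\mathbb E_Pg_k\le\gamma\alpha_k$ for all $P\in\mathcal P_k$. Let $T=1$ exactly where $g_1<\gamma\alpha_1/\beta_1$. On that set $g_2>\gamma\alpha_2/\beta_2$. Markov's inequality gives $e_k(T)\le\beta_k$ for both $k$. □

*Proof of Proposition 1.* (a) We use [19, Theorem 3.5] with two parts, in our notation. Under the Small-Set Expansion Hypothesis, for all small $\varepsilon>0$ and all $\zeta>0$, it is NP-hard to distinguish weighted graphs in which

- some $S$ has $\mu(S)=1/2$ and $\operatorname{cut}(S)\le\varepsilon+o(\varepsilon)$, from those in which
- every $S$ has $\operatorname{cut}(S)\ge N_\varepsilon(\mu(S))-2\zeta$.

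Here $N_\varepsilon(s)$ is the probability that a half-line of Gaussian measure $s$ contains exactly one of two standard Gaussians with correlation $1-\varepsilon/2$.

For $s(1-s)\ge1/(4C)$ we have $N_\varepsilon(s)\ge c\sqrt\varepsilon$, where $c>0$ depends only on $C$. Take $v=1/4$, $\zeta=\varepsilon$ and $\delta=2\varepsilon$, with $\varepsilon$ small. In the second case, every $S$ has either $\operatorname{var}(S)<v/C$ or $\operatorname{cut}(S)\ge C\delta$. Either alternative implies (2).

(b) We may assume $B\ge1$. Given $C$, put $v=\kappa/2$, $C'=C/v$ and $\delta=v/(CB)$. Give each edge probability $\delta$ times its capacity, split equally between its two orientations. Put the remaining probability on loops distributed according to $\pi$.

Then $\operatorname{cut}(S)$ is $\delta$ times the cut capacity of $S$. The marginal $\mu$ is within $v/C$ of $\pi$ in total variation, so $\operatorname{var}(S)$ is within $v/C$ of $\pi(S)(1-\pi(S))$. The two cases of (b) therefore become the two cases of $\mathrm{Cut}(C,v,\delta)$. □
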